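# Conservative Policy Iteration with Quadratically Fewer Black Box Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative policy iteration uses $8R^2/\delta^2$ calls to an $\varepsilon$-accurate greedy black box to find a policy whose largest policy advantage is below $\varepsilon+\delta$. We improve this bound in two ways. Neither needs a coverage assumption, and neither depends on the horizon or the number of states. With $n_a$ actions, the same black box yields a stationary policy with the same guarantee in $\tilde O(n_aR(\varepsilon+\delta)/\delta^2)$ calls, which is $\tilde O(n_aR/\varepsilon)$ at $\delta=\varepsilon$. If policies may consult a periodic clock, $O((R/\delta)\log(R/\delta))$ calls suffice for every $\varepsilon$ and $n_a$. Among methods that mix the answers of the black box, and for small $\delta$, the first bound is optimal up to logarithms and the second up to a constant. With neither a clock nor a limit on $n_a$, the original rate is optimal for these methods.

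## 1. Introduction

Conservative policy iteration (CPI), due to Kakade and Langford [1, 2], reduces reinforcement learning to supervised learning. A black box proposes a policy that is nearly greedy on average, and the algorithm mixes a little of it into the current policy. The main theorem of [1] (Theorem 5.4) says that $8R^2/\delta^2$ calls produce a policy over which no other policy has advantage $\varepsilon+\delta$. Here $R$ bounds the rewards and $\varepsilon$ is the error of the black box. Each call trains a classifier that must then be stored, so the number of calls governs both time and memory.

A small example suggests where the square comes from. An agent names two numbers from $\{1,\dots,N\}$, one after the other. It is paid the smaller number divided by $N$, and it is fined one unit if the two agree. Any number above all those in use is a best response, so the black box may reveal the numbers one at a time. A mixture spread over $n$ consecutive numbers pays a fine of about $1/n$, and a best response raises its pay by about $n/N$. An advantage of order $1/\sqrt N$ therefore remains until the numbers run out.

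The example needs many actions, and it needs the same mixture to be used at both steps. We show that removing either feature leads to a faster algorithm in every MDP.

| Policy found | Calls that suffice | Calls that mixing methods need |
|---|---|---|
| stationary, any number of actions | $8R^2/\delta^2$ [1] | $\Omega(R^2/\delta^2)$ |
| stationary, $n_a$ actions | $O\big((n_a+\log\frac R\delta)\frac{R(\varepsilon+\delta)}{\delta^2}\big)$ | $\tilde\Omega(n_aR\varepsilon/\delta^2)$ |
| periodic, any number of actions | $O(\frac R\delta\log\frac R\delta)$ | $\Omega(\frac R\delta\log\frac R\delta)$ |

All entries but the first are proved here. Theorem 6.1 gives the parameter ranges of the lower bounds. The paper is organized as follows:

- Section 2 defines the problem and the black box.
- Section 3 reviews what earlier work proves about the number of calls.
- Section 4 gives two ways to take a larger step safely.
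- Section 5 proves the two main theorems and bounds the value of the policies found.
- Section 6 states the lower bounds, which are proved in the appendix.

## 2. Preliminaries

We consider a finite MDP with state set $S$, $n_a$ actions, rewards $\mathcal R(s,a)\in[0,R]$, discount $\gamma\in(0,1)$ and restart distribution $\mu$. Write $H=1/(1-\gamma)$, and assume $0<\delta\le R/2$. Values are normalized to lie in $[0,R]$:
$$J_\pi(s)=(1-\gamma)E_\pi\Big[\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q_\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma E[J_\pi(s')\mid s,a].$$
The advantage is $A_\pi=Q_\pi-J_\pi$, and the performance is $\omega(\pi)=E_{s\sim\mu}J_\pi(s)$. A policy written in place of an action, as in $A_\pi(s,\pi')$, denotes the average over that policy's actions.

Let $P_\pi$ be the transition matrix of $\pi$, and let $D_\pi=(1-\gamma)\sum_t\gamma^tP_\pi^t$. Distributions are row vectors. The discounted state distribution from $\nu$ is $d_{\pi,\nu}=\nu D_\pi$. We use the performance difference identity [1, Lemma 4.4]:
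$$E_{s\sim\nu}[J_{\tilde\pi}(s)-J_\pi(s)]=H\,E_{s\sim d_{\tilde\pi,\nu}}A_\pi(s,\tilde\pi).\tag{2.1}$$

Define the *shortfall* of $\pi'$ by
$$e_\pi(s,\pi')=\max_aQ_\pi(s,a)-Q_\pi(s,\pi')\in[0,R].$$
The largest policy advantage over $\pi$ is
$$\Pi_{\rm opt}(\pi)=\max_{\pi'}E_{d_{\pi,\mu}}A_\pi(s,\pi')=E_{d_{\pi,\mu}}e_\pi(s,\pi).$$
The task is to find $\pi$ with $\Pi_{\rm opt}(\pi)<\varepsilon+\delta$. The next definition restates [1, Definition 5.1].

**Definition 2.1.** An $\varepsilon$ black box is a function that maps each policy $\pi$ and start distribution $\nu$ to a policy $\pi'$ with $E_{d_{\pi,\nu}}e_\pi(s,\pi')\le\varepsilon$.

**Periodic policies.** A policy of period $m$ cycles through stationary policies $\pi_0,\dots,\pi_{m-1}$, starting from a uniformly random phase. It is a stationary policy of the *clocked MDP* on $S\times\mathbb Z_m$, in which the phase $j_t$ increases by one at each step. All the definitions above apply to that MDP. Put
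$$d_j=(1-\gamma)\sum_t\gamma^t\Pr(s_t=\cdot\mid j_t=j),\qquad \Pi_j(\pi')=E_{s\sim d_j}A_\pi((s,j),\pi').$$
The phase is uniform at every time, so
$$\Pi_{\rm opt}(\pi)=\frac1m\sum_j\max_{\pi'}\Pi_j(\pi').\tag{2.2}$$

A *full call* is Definition 2.1 applied to the clocked MDP with a uniform starting phase. It returns $m$ stationary policies, so we also count a cheaper kind of call. A *single-phase call* maps $(\pi,j)$ to one stationary policy that maximizes $\Pi_j$ to within $\varepsilon$. This is one classification problem on $S$, and it is the approximate greedy operator by which Scherrer [3] compares stationary and non-stationary methods.

**Estimates.** Our algorithms estimate quantities of the form $E_\nu A_\pi(s,\pi')$ to within $\delta/16$. Each is a difference of two means of $[0,R]$-valued variables: draw $s$, act once by $\pi'$ or by $\pi$, follow $\pi$, and record the reward at a geometric time. By Hoeffding's inequality, $O((R/\delta)^2\log(1/p'))$ trajectories give this accuracy with probability $1-p'$. We state the theorems for accurate estimates. Sampling adds at most $p'$ per estimate to the failure probability.

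## 3. The Problems with Current Bounds

We ask three questions of a method:

1. Does it improve $\omega$ at every update?
2. Does it reach $\Pi_{\rm opt}<\varepsilon+\delta$ in every MDP?
3. Does it make $o(R^2/\delta^2)$ calls?

We know of no earlier analysis that answers both of the last two positively.

### 3.1. What is Wrong with the Conservative Step?

CPI sets $\pi_{\rm new}=(1-\alpha)\pi+\alpha\pi'$. This can move a fraction $\alpha H$ of the state distribution to states on which $\pi'$ was not trained, where its shortfall may be $R$. To protect an advantage of $\delta$, the analysis takes $\alpha H\approx\delta/R$, and the gain per call is about $\delta^2/R$.

Later work has addressed other costs or used more information. Agarwal, Bullins and Singh [4] reduce the number of samples from $\delta^{-4}$ to $\delta^{-3}$, without reducing the number of calls. Samanta et al. [5] enlarge the gain using an additional oracle that recognizes improvable states. Sandhu and Parr [6] propose training on the distribution of the next policy, and prove improvement once the two distributions are aligned. Section 4.1 shares their aim, but constructs in advance one distribution that dominates those of all possible next policies.

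### 3.2. What is Missing from the Faster Methods?

Faster rates are known for the *value* of the policy under further assumptions. Scherrer [3] obtains a nearly inverse-linear rate for CPI when all policies are covered by the restart distribution. Brukhim, Hazan and Singh [7] and Sherman, Koren and Mansour [8] obtain inverse-linear rates under gradient domination. The non-stationary method PSDP$_\infty$ [3], based on [9], needs only $O(H\log(R/\varepsilon))$ calls when the optimal policy is covered. If that value guarantee is all one wants, PSDP$_\infty$ can be much faster than our methods.

These results do not bound $\Pi_{\rm opt}$ in a general MDP. Theorem 6.1 shows that the difference is real. For this task, mixing methods cannot reach an inverse-linear rate with stationary policies and unrestricted actions, or a logarithmic number of calls with periodic policies.

## 4. Taking Larger Steps

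### 4.1. Training where the next policy may go

Let $U$ be the transition matrix of the uniform policy, and set
$$L=\ln\frac{8R}\delta,\qquad \eta=\frac{\delta}{4(\varepsilon+\delta)(2n_a+L)},\qquad \theta=n_a\eta\le\frac18 .$$
Define the start distribution
$$\mu_\pi=(1-\theta)\sum_{l\ge0}\theta^l\,\mu(D_\pi U)^l.$$
To sample it, restart from $\mu$ and repeat the following a geometric number of times: follow $\pi$ for a geometric time, then take one uniform action. This uses only restarts from $\mu$ and takes $O(H)$ steps on average.

**Theorem 4.1.** *Let $\pi'$ be the answer of the black box to $(\pi,\mu_\pi)$. Let $\pi_{\rm new}=(1-\alpha)\pi+\alpha\pi'$ with $\alpha=(1-\gamma)\eta$, and let $b=E_{d_{\pi_{\rm new},\mu}}A_\pi(s,\pi')$. Then*
$$\omega(\pi_{\rm new})-\omega(\pi)=\eta b.$$
*If $\Pi_{\rm opt}(\pi)\ge\varepsilon+\delta$, then $b\ge5\delta/8$.*

At $\delta=\varepsilon$, the step $\alpha H$ is of order $1/(n_a+L)$, compared with $\varepsilon/R$ for CPI. The following lemma is the reason. It applies the familiar bound $P_{\pi'}\le n_aU$ to every number of deviations from $\pi$ at once.

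**Lemma 4.2.** *For every choice of $\pi'$, we have $d_{\pi_{\rm new},\mu}\le d_{\pi,\mu_\pi}/(1-\theta)$ at every state.*

*Proof.* Entrywise, $\gamma P_{\pi_{\rm new}}\le\gamma P_\pi+\alpha n_aU$. Expand the powers of the right side and group the terms by the number $l$ of factors $U$. Since $\sum_t\gamma^tP_\pi^t=HD_\pi$ and $H\alpha n_a=\theta$,
$$d_{\pi_{\rm new},\mu}\le(1-\gamma)\mu\sum_t(\gamma P_\pi+\alpha n_aU)^t=\mu\sum_l\theta^l(D_\pi U)^lD_\pi=\frac{\mu_\pi D_\pi}{1-\theta}.\qquad\square$$

*Proof of Theorem 4.1.* The identity follows from (2.1) and $A_\pi(s,\pi)=0$.

Put $g(s)=e_\pi(s,\pi)$, so that $A_\pi(s,\pi')=g(s)-e_\pi(s,\pi')$. Shortfalls are nonnegative, so Lemma 4.2 gives
$$E_{d_{\pi_{\rm new},\mu}}e_\pi(s,\pi')\le\frac\varepsilon{1-\theta}\le\varepsilon+2n_a\eta\varepsilon.$$
Since $P_{\pi_{\rm new}}\ge(1-\alpha)P_\pi$ and $g\ge0$,
$$E_{d_{\pi_{\rm new},\mu}}g\ge(1-\gamma)\sum_t\gamma^t(1-\alpha)^t\mu P_\pi^tg.$$
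For $t\le HL$ we have $(1-\alpha)^t\ge1-\eta L>0$. The times $t>HL$ contribute at most $R\gamma^{HL}\le\delta/8$ to $\Pi_{\rm opt}(\pi)=(1-\gamma)\sum_t\gamma^t\mu P_\pi^tg$. Hence, if $\Pi_{\rm opt}(\pi)\ge\varepsilon+\delta$,
$$b\ge(1-\eta L)\Big(\varepsilon+\delta-\frac\delta8\Big)-\varepsilon-2n_a\eta\varepsilon\ge\frac{7\delta}8-\eta(\varepsilon+\delta)(L+2n_a)=\frac{5\delta}8.\qquad\square$$

### 4.2. Changing one phase at a time

**Theorem 4.3.** *Let $\pi$ have period $m$ and let $\alpha\in[0,1]$. Form $\pi_{\rm new}$ by replacing $\pi_j$ with $(1-\alpha)\pi_j+\alpha\pi'$ and keeping the other phases. Then*
$$\omega(\pi_{\rm new})-\omega(\pi)\ge\frac{\alpha}{m(1-\gamma)}\Big(\Pi_j(\pi')-\frac{2\alpha R\gamma^m}{1-\gamma^m}\Big).$$

The penalty arises only when $\pi'$ is used twice on a trajectory, and two uses are now at least $m$ steps apart. For $m\approx H\ln(R/\delta)$ we may take $\alpha=1$, and the factor in front costs only a logarithm.

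Changing the policy at one time step is the idea of PSDP [9]. Periodic policies and the factor $1-\gamma^m$ appear in Scherrer and Lesner [10], who use them to reduce error propagation. The coupling in the proof is that of [1].

*Proof.* Let $f(s)=A_\pi((s,j),\pi')\in[-R,R]$. By (2.1) in the clocked MDP,
$$\omega(\pi_{\rm new})-\omega(\pi)=\frac\alpha m\sum_t\gamma^tE_{\pi_{\rm new}}[f(s_t)\mid j_t=j].$$
Given $j_t=j$, phase $j$ has occurred $\lfloor t/m\rfloor$ times before time $t$. The two policies can therefore be coupled so that their states at time $t$ differ with probability at most $\alpha\lfloor t/m\rfloor$. Replacing $\pi_{\rm new}$ by $\pi$ changes the expectation by at most $2R\alpha\lfloor t/m\rfloor$. The result follows from
$$\sum_t\gamma^tE_\pi[f(s_t)\mid j_t=j]=H\,\Pi_j(\pi'),\qquad \sum_t\gamma^t\lfloor t/m\rfloor=\frac{H\gamma^m}{1-\gamma^m}.\qquad\square$$

## 5. Two Faster Algorithms

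Both algorithms start from the uniform policy, and every update they accept increases $\omega$.

### 5.1. How many calls give a stationary policy?

The first algorithm repeats two steps:

1. Call the black box on $(\pi,\mu_\pi)$, form $\pi_{\rm new}$ as in Theorem 4.1, and estimate $b$.
2. If the estimate is at least $9\delta/16$, replace $\pi$ by $\pi_{\rm new}$. Otherwise return $\pi$.

**Theorem 5.1.** *This algorithm returns a stationary policy with $\Pi_{\rm opt}(\pi)<\varepsilon+\delta$ after at most*
$$1+8\Big(2n_a+\ln\frac{8R}\delta\Big)\frac{R(\varepsilon+\delta)}{\delta^2}$$
*calls to an $\varepsilon$ black box.*

The hypothesis and conclusion are those of [1, Theorem 5.4]. One factor $R$ in the count has become $(2n_a+L)(\varepsilon+\delta)$. For a fixed action set and $\delta\ge\varepsilon$, the count drops from quadratic to nearly linear in $R/\delta$.

*Proof.* If $\Pi_{\rm opt}(\pi)\ge\varepsilon+\delta$, then $b\ge5\delta/8$ and the update is accepted. So the returned policy has the stated property. Every accepted update has $b\ge\delta/2$ and raises $\omega$ by at least $\eta\delta/2$. Since $\omega\in[0,R]$, at most $2R/(\eta\delta)$ updates are accepted. $\square$

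### 5.2. How many calls give a periodic policy?

For a period $m$, set
$$\alpha=\min\Big\{1,\frac{\delta(1-\gamma^m)}{32R\gamma^m}\Big\},\qquad K_m=\frac{Rm(1-\gamma)}{\alpha\delta}.$$
With $x=m(1-\gamma)$ we have $1-\gamma^m\ge1-e^{-x}\ge x/(1+x)$. It follows that
$$K_m\le\big(1+m(1-\gamma)\big)\Big(\frac R\delta+\frac{32\gamma^mR^2}{\delta^2}\Big).$$

**Theorem 5.2.** *A policy of period $m$ with $\Pi_{\rm opt}(\pi)<\varepsilon+\delta$ can be found*

*(a) with at most $1+2K_m$ full calls;*

*(b) with probability at least $1-p$, using $O\big(K_m+\frac R\delta\log^2\frac2p\big)$ single-phase calls.*

*For $m=\lceil H\ln(33R/\delta)\rceil$, we have $\alpha=1$ and $K_m\le\frac R\delta\big(1+\ln\frac{33R}\delta\big)$.*

The case $m=1$ recovers the rate of [1]. With the long period and constant $p$, part (b) trains $O((R/\delta)\log(R/\delta))$ classifiers in total, even if there are more phases than that. The proof uses only (2.2) and Theorem 4.3. It therefore also applies when the maxima in (2.2) and in the black box guarantee are restricted to a given class of policies.

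The counting argument is the usual one for best responses in potential games; see [11] for Markov games. The final selection in (b) follows the two-phase device of Ghadimi and Lan [12].

*Proof.* Write $v_j$ for the value of $\Pi_j$ at the answer for phase $j$, and $\hat v_j$ for its estimate. For either kind of call, (2.2) gives
$$\frac1m\sum_jv_j\ge\Pi_{\rm opt}(\pi)-\varepsilon.\tag{5.1}$$
By Theorem 4.3 and the choice of $\alpha$, updating phase $j$ raises $\omega$ by at least
$$\frac{R}{K_m\delta}\Big(v_j-\frac\delta{16}\Big).\tag{5.2}$$

(a) After each call, update one phase with $\hat v_j\ge15\delta/16$, or stop if there is none. An update has $v_j\ge7\delta/8$ and gains at least $R/(2K_m)$, so there are at most $2K_m$ updates. On stopping, every $v_j$ is below $\delta$, and (5.1) applies.

(b) Run $K=\lceil32(K_m+\frac R\delta\ln\frac3p)\rceil$ rounds. In each round, call the black box at a uniformly random phase $j$, and update that phase if $\hat v_j\ge3\delta/16$. Let $\pi^k$ be the policy at the start of round $k$. Define
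$$\psi(\pi)=\frac1m\sum_j(v_j-\delta/4)_+,$$
and let $Y_k=(v_j-\delta/4)_+/R\in[0,1]$ for the phase drawn in round $k$.

An accepted update has $v_j\ge\delta/8$, and a rejected one has $Y_k=0$. By (5.2), round $k$ gains at least $R^2Y_k/(K_m\delta)$. Thus $\sum_kY_k\le K_m\delta/R$ on every run.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_k}$ given the past is at most $e^{-\psi(\pi^k)/(2R)}$. Consequently
$$E\exp\sum_k\Big(\frac{\psi(\pi^k)}{2R}-Y_k\Big)\le1.$$
By Markov's inequality, with probability at least $1-p/3$,
$$\sum_k\psi(\pi^k)\le2K_m\delta+2R\ln(3/p)\le K\delta/16.$$
In that event at least half of the iterates have $\psi\le\delta/8$.

Now draw $r=\lceil\log_2(3/p)\rceil$ iterates independently and uniformly. Except with a further probability $p/3$, one of them has $\psi\le\delta/8$. Test each by calling the black box at $n=\lceil24(R/\delta)\ln(3r/p)\rceil$ random phases. An iterate passes if the average of $(\hat v_j-5\delta/16)_+$ is below $\delta/4$. Return any iterate that passes.

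The score lies between $(v_j-3\delta/8)_+$ and $(v_j-\delta/4)_+$, both of which are in $[0,R]$. If $\psi\le\delta/8$, the upper variable has mean at most $\delta/8$. If $\Pi_{\rm opt}\ge\varepsilon+\delta$, the lower variable has mean at least $5\delta/8$ by (5.1). By the multiplicative Chernoff bounds, an iterate of the first kind fails, or one of the second kind passes, with probability at most $e^{-n\delta/(24R)}\le p/(3r)$. A union bound proves (b), with $K+rn$ calls.

Finally, the stated period has $\gamma^m\le\delta/(33R)$, which gives $\alpha=1$. It also has $m(1-\gamma)\le1+\ln(33R/\delta)$. $\square$

### 5.3. How good are these policies?

The value guarantees of [1, 2] carry over, and the clock adds no factor of $m$. A stationary policy is the case $m=1$.

**Corollary 5.3.** *Let $\pi$ have period $m$ and $\Pi_{\rm opt}(\pi)<\varepsilon+\delta$. Let $\pi^*$ be optimal, let $\rho$ be any start distribution, and put $d^*=d_{\pi^*,\rho}$. With $J_\pi$ averaged over the starting phase,*
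$$E_\rho[J_{\pi^*}-J_\pi]\le\frac{\varepsilon+\delta}{1-\gamma}\max_j\Big\|\frac{d^*}{d_j}\Big\|_\infty\le\frac{\varepsilon+\delta}{(1-\gamma)^2}\Big\|\frac{d^*}\mu\Big\|_\infty.$$

*Proof.* In the clocked MDP, $\pi^*$ gives $(s,j)$ the weight $d^*(s)/m$. By (2.1), the left side is at most $\frac Hm\sum_jE_{d^*}\max_aA_\pi((s,j),a)$. The integrand is nonnegative, so we may change measure to $d_j$ and use (2.2). The second inequality holds because $d_j\ge(1-\gamma)\mu$. $\square$

## 6. Can We Use Fewer Calls?

At any point in a run, call the following objects *available*:

- mixtures, with state-independent weights, of the uniform policy and the stationary policies returned so far;
- periodic policies whose phases are such mixtures;
- mixtures of distributions $\mu P_{\tau_1}\cdots P_{\tau_t}$, where $t\ge0$ and each $\tau_i$ is an available stationary policy.

A *mixing method* queries only available policies and start distributions, using either kind of call, and outputs an available policy. It may choose its weights at random or with full knowledge of the MDP. The class contains both algorithms of Section 5. It also contains CPI from the uniform policy with any step sizes, with line search, or with all weights re-optimized after each call.

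**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$ and $0<\varepsilon\le(1-\gamma)R/2$. In each case below, there are a finite MDP and an $\varepsilon$ black box on which a mixing method needs the stated number of calls to output a policy with $\Pi_{\rm opt}<\varepsilon+\delta$.*

*(a) Let $n_a\ge4$ be even, $T=\lceil\log_2(R/\delta)\rceil$ and $\gamma=1-1/T$. Suppose $n_a\varepsilon\le R/(2T)$ and $\delta\le\min\{\varepsilon/2,\ cn_a\varepsilon/T^2\}$. A stationary output needs $c\,n_aR\varepsilon/(T^3\delta^2)$ calls.*

*(b) If $\delta\le c\gamma^m(1-\gamma)^2R$, an output of period $m$ needs $c\,\gamma^mR^2/\delta^2$ calls.*

*(c) If $\delta\le c(1-\gamma)^3R$, an output of any period needs $c\,(R/\delta)\ln(R/\delta)$ calls.*

*In (b) and (c), the number of actions is polynomial in $R/\delta$ and $R/\varepsilon$.*

Part (a) matches Theorem 5.1 in $n_a$, $\varepsilon$ and $\delta$, up to logarithms. Part (b) with $m=1$ shows that the rate of [1] is optimal when the number of actions is unrestricted. For larger $m$ it shows that, as $\delta\to0$, a nearly linear count requires a period of order $H\log(R/\delta)$. Part (c) shows that the logarithm in Theorem 5.2 is necessary.

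## 7. Discussion

The quadratic cost of CPI comes from the damage a new policy does at states to which it has itself led the agent. Theorem 5.1 limits the damage by training on those states beforehand. It uses the freedom in Definition 2.1 to choose the start distribution, which CPI leaves unused, and it improves on [1] when $(2n_a+L)(\varepsilon+\delta)$ is small compared with $R$. Theorem 5.2 delays the second use of the new policy until discounting makes it harmless. It has no such restriction, but the black box must accept the values of periodic policies.

The lower bounds cover mixing methods only. We leave open whether state-dependent rules for combining the answers can reach the same guarantee with fewer calls.

## 8. Appendix: Examples

The examples reveal one useful policy per call, as is customary in oracle lower bounds. Penalizing a mixture by its squared weights is familiar from the sparsity lower bound for Frank–Wolfe methods [13]. Below, $c_1,c_2,\dots$ are positive absolute constants, and $c$ is chosen last and small enough.

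Each example has a list of stationary policies $\sigma_1,\dots,\sigma_N$. The black box returns the first one that is a valid answer, using it in every phase for a full call. If none is valid, it returns an exactly greedy policy. This is an $\varepsilon$ black box.

Say that an object is *$k$-available* if it can be formed as in Section 6 from $\sigma_1,\dots,\sigma_k$. We verify two properties.

**(P1)** For $k<N$, every $k$-available policy $\pi$, every phase $j$ and every $k$-available distribution $\nu$, we have $E_{s\sim\nu}e_\pi((s,j),\sigma_{k+1})\le\varepsilon$.

**(P2)** Every $(N-1)$-available policy of the permitted period has $\Pi_{\rm opt}\ge\varepsilon+\delta$.

For a $k$-available query, the discounted state distribution in each phase is $k$-available. By (P1) and induction, the first $k$ answers lie in $\{\sigma_1,\dots,\sigma_k\}$. By (P2), at least $N$ calls are needed.

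### 8.1. Few actions: proof of (a)

Let $n=n_a/2$. An action is a pair $(b,y)$ of a symbol $b\in\{0,\dots,n-1\}$ and a bit $y$. The start state contains three independent items:

- a uniformly random function $h:\{1,\dots,N\}\to\{0,\dots,n-1\}$;
- a threshold $x$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$;
- a uniform symbol $b_{-1}$.

The state at time $t$ records $h$, $x$, $b_{t-1}$ and the first $\min(t,T)$ bits played. Put $\Phi=y_0$ if $x=0$, and $\Phi=y_0y_1\cdots y_{T-1}$ otherwise. The reward at time $t$ is
$$\frac R2\,\Phi\,\mathbf 1[t\ge T]+\Lambda\big(1-\mathbf 1[b_t=b_{t-1}\ne0]\big),\qquad \Lambda=\frac{\varepsilon-\delta}{(1-\gamma^2)q},\quad q=\frac{n-1}{n^2}.$$
Since $\Lambda\le n_a\varepsilon T\le R/2$, rewards lie in $[0,R]$. The policy $\sigma_k$ plays $(h(k),\mathbf 1[k\ge x])$.

Under available policies, actions at different times are independent given $h$, $x$ and the starting phase. So $Q_\pi$, and hence the shortfall, splits into a symbol part and a bit part. The symbol $0$ and the bit $1$ are always best. If $p_h$ is the law of the next symbol, the shortfall of symbol $b$ is
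$$(1-\gamma)\Lambda\,\mathbf 1[b\ne0]\big(\mathbf 1[b=b_{t-1}]+\gamma p_h(b)\big).\tag{8.1}$$

*Property (P1).* The symbol $h(k+1)$ is uniform and independent of $(b_{t-1},p_h)$. The previous and next symbols are marginally uniform. Thus (8.1) has mean $(1-\gamma^2)\Lambda q=\varepsilon-\delta$.

The bit of $\sigma_{k+1}$ is $0$ only if $x>k+1$. In that case each other bit is $1$ with probability at most $1/2$, and the current bit matters only if the other $T-1$ bits of $\Phi$ are all $1$. The bit part therefore has mean at most $R2^{-T}\le\delta$.

*Property (P2).* Let $\pi$ put weight $u$ on the uniform policy and $w_i$ on $\sigma_i$ for $i<N$. Write $W=\sum_iw_i^2$. Two successive symbols of $\pi$ are equal and nonzero with probability $q(1+(n-1)W)$. For the pair $(b_{-1},b_0)$ this probability is $q$. Averaging (8.1), the symbol part of $\Pi_{\rm opt}$ is
$$(\varepsilon-\delta)\Big(1+\frac{2\gamma}{1+\gamma}(n-1)W\Big)\ge\varepsilon-\delta+\frac{n_a\varepsilon W}{12}.\tag{8.2}$$
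At threshold $x$, the bit is $0$ with probability $f_x=u/2+\sum_{i<x}w_i$. The bit part of $\Pi_{\rm opt}$ is
$$\frac{\gamma^TR}{2T}\Big(\frac u4+\frac1{2N}\sum_{x=1}^NTf_x(1-f_x)^{T-1}\Big),\qquad\text{where }\gamma^T\ge\frac14.\tag{8.3}$$
It suffices to show that (8.3) and the last term of (8.2) sum to at least $2\delta$. If $u\ge1/(2T)$ or $W\ge1/(16T^2)$, this follows from $\delta\le cn_a\varepsilon/T^2\le cR/T^2$.

Otherwise $f_1<1/(4T)$, $f_N>1/T$, and every increment $f_{x+1}-f_x=w_x$ is below $1/(4T)$. The set $I=\{x:1/(4T)\le f_x\le1/T\}$ then has $\sum_{x\in I}w_x\ge1/(2T)$. By Cauchy–Schwarz, $|I|\ge1/(4T^2W)$. Each $x\in I$ contributes at least $1/(4e)$ to the sum in (8.3). The two terms therefore total at least
$$\frac{n_a\varepsilon W}{12}+\frac{c_1R}{T^3NW}\ge c_2\sqrt{\frac{n_a\varepsilon R}{T^3N}}.$$
This is at least $2\delta$ for $N=\lfloor c_3n_a\varepsilon R/(T^3\delta^2)\rfloor$. $\square$

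### 8.2. Many actions: a common construction

Call $F:\{0,\dots,N\}^T\to\mathbb R$ *saturating* if, with all coordinates but one fixed, any value of that coordinate exceeding all the others maximizes $F$. For $a\in\{0,\dots,N-1\}^T$, let $a^{t\to N}$ be $a$ with coordinate $t$ replaced by $N$. Define
$$I_F(a)=\sum_{t<T}\big(F(a^{t\to N})-F(a)\big).$$
This is linear in $F$, and nonnegative for saturating $F$.

A *sequence of period $m$* is a random $a$ drawn as follows. Fix $m$ laws on $\{0,\dots,N-1\}$, choose a uniform starting phase, and draw the coordinates independently from the laws of their phases.

**Lemma 8.1.** *Let $F=F_1+F_2$ be saturating, where $F_i$ depends only on the first $T_i\le T$ coordinates and $0\le F_i\le\gamma^{T_i}R/4$. Suppose $(1-\gamma)EI_F\ge3\delta$ for every sequence of a permitted period. Then there is an MDP satisfying (P1) and (P2).*

*Proof.* Let $\zeta=\min(\varepsilon,\delta)$ and $n_a=\lceil NR(T+2H)/\zeta\rceil$. There is one action with each number $1,\dots,N$, and all the others have number $0$. The state lists the numbers of the first $\min(t,T)$ actions, starting from the empty list. The reward at time $t$ is
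$$\sum_{i=1}^2\gamma^{-T_i}F_i\,\mathbf 1[t\ge T_i]+H(\varepsilon-\zeta)\mathbf 1[a_t=N]\in[0,R].$$
The policy $\sigma_k$ always plays number $k$.

First suppose that the uniform policy is replaced by one that always plays $0$. Then $k$-available policies play numbers at most $k$, with laws that do not depend on the state. By saturation, action $N$ is greedy at every state they reach, and action $k+1$ has shortfall at most $\varepsilon-\zeta$. At time $t<T$, the advantage of action $N$ is $\varepsilon-\zeta$ plus the conditional mean of $\gamma^{-t}(F(a^{t\to N})-F(a))$. At later times it is $\varepsilon-\zeta$. Hence
$$\Pi_{\rm opt}=\varepsilon-\zeta+(1-\gamma)EI_F.$$

The true uniform policy plays a nonzero number with probability $\xi=N/n_a$. By coupling, restoring it changes each state distribution by at most $T\xi$ in total variation, and each value $Q$ or $J$ by at most $RH\xi$. The mean shortfall of $\sigma_{k+1}$ and $\Pi_{\rm opt}$ each change by at most $R\xi(T+2H)\le\zeta$. This proves (P1), and it gives $\Pi_{\rm opt}\ge\varepsilon-2\zeta+3\delta\ge\varepsilon+\delta$. $\square$

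We build $F$ from two functions of a set $B$ of times.

The first is $M_B$, the average of $\min(a_s,a_t)$ over pairs of distinct times in $B$. It is nondecreasing in each coordinate, and constant in a coordinate once that coordinate is the largest. Since $a_s+a_t-2\min(a_s,a_t)=|a_s-a_t|$, the quantity $I_{M_B}$ is the average of $|a_s-a_t|$ over these pairs.

The second is the number of repeats, $X_B=|B|-|\{a_t:t\in B\}|$. Every nonincreasing function of $X_B$ is saturating. Replacing a coordinate in $B$ by $N$ lowers $X_B$ by one if its value is shared with another coordinate in $B$, and leaves $X_B$ unchanged otherwise. When $X_B\ge1$, the number of coordinates with a shared value lies between $X_B+1$ and $2X_B$.

### 8.3. A fixed period: proof of (b)

Let $\ell=\lceil H\rceil\ge2$, so that $\gamma^\ell\ge1/8$. Let $m'$ be the least multiple of $m$ with $m'\ge\ell$. Put $B=\{0,\dots,\ell-1\}$, $B'=B+m'$, $T=m'+\ell\le m+2\ell$ and $X=X_{B\cup B'}$. Take
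$$F=\frac R{256}\Big(\frac{M_B}N+\frac{\gamma^m}{1+X}\Big).$$
Its two terms satisfy the range conditions of Lemma 8.1 with $T_1=\ell$ and $T_2=T$.

Condition on the starting phase. The coordinates are now independent, and those in $B'$ are an independent copy of those in $B$. Let $\Delta=EI_{M_B}$ and $\lambda=EX\le2\ell$.

The Efron–Stein inequality [14, Theorem 3.1] states that $\operatorname{Var}X\le\sum_tE(X-X^{(t)})^2$ whenever $X^{(t)}$ does not depend on coordinate $t$. Taking $X^{(t)}=X(a^{t\to N})$ gives $EX^2\le\lambda^2+2\lambda$. When $X\ge1$, we have
$$I_{1/(1+X)}\ge(X+1)\Big(\frac1X-\frac1{X+1}\Big)=\frac1X.$$
Hölder's inequality gives $E[X^{-1};X\ge1]\ge\lambda^3/(EX^2)^2$. Therefore
$$EI_F\ge\frac R{256}\Big(\frac\Delta N+\frac{\gamma^m\lambda}{(\lambda+2)^2}\Big).\tag{8.4}$$

If $\lambda\ge1/4$, then $\lambda/(\lambda+2)^2\ge1/(162\ell)$. This gives $(1-\gamma)EI_F\ge c_4\gamma^m(1-\gamma)^2R\ge3\delta$.

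Suppose $\lambda<1/4$. The coordinates in $B$ are then distinct with probability at least $3/4$, so $\Delta\ge3/4$. Let $u_i=\sum_{t\in B}\Pr(a_t=i)$. The number $i$ occurs in $B$ with probability at least $1-e^{-u_i}\ge\frac12\min(u_i,1)$. Since $X$ is at least the number of values occurring in both $B$ and $B'$,
$$\lambda\ge\frac14\sum_i\min(u_i,1)^2.$$
In particular, every $u_i$ is below $1$.

By averaging and independence, there are a time $s\in B$ and a number $x$ with $\sum_{t\in B\setminus\{s\}}E|a_t-x|\le(\ell-1)\Delta$. Markov's inequality gives $\sum_{|i-x|\le2\Delta}u_i\ge(\ell-1)/2\ge\ell/4$. This sum has at most $4\Delta+1\le6\Delta$ terms, so Cauchy–Schwarz gives $\lambda\ge\ell^2/(384\Delta)$. Substituting in (8.4),
$$(1-\gamma)EI_F\ge c_5(1-\gamma)R\Big(\frac\Delta N+\frac{\gamma^m\ell^2}\Delta\Big)\ge2c_5R\sqrt{\gamma^m/N}.$$
This is at least $3\delta$ for $N=\lfloor c_6\gamma^mR^2/\delta^2\rfloor$. Average over the starting phase and apply Lemma 8.1. $\square$

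### 8.4. Every period: proof of (c)

Let $\Gamma=R/\delta$, so that $H^3\le c\Gamma$. Set $T=\lceil\frac H{12}\ln\Gamma\rceil$ and $\beta=\gamma^T$. For small $c$ we have $2\le T\le H\ln\Gamma$. Since $\gamma\ge e^{-2/H}$, we also have $\beta\ge\frac12\Gamma^{-1/6}$.

With $B=\{0,\dots,T-1\}$, define
$$z=\min(a_0,a_1),\qquad C=\operatorname{median}(z-\beta N,\ M_B,\ z+\beta N),$$
$$F=\frac R{32}\Big(\frac{z+C}N+\beta\Big(2-\frac{X_B}T\Big)\Big).$$
Like $z$ and $M_B$, the function $C$ is nondecreasing in each coordinate and constant once that coordinate is the largest. So every term of $F$ is saturating. The range conditions hold with $F_1=Rz/(16N)$, $T_1=2$ and $T_2=T$, because $0\le F-F_1\le3\beta R/32$.

Take a sequence of any period, and consider three events that together cover all outcomes.

1. On $E_1=\{X_B\ge1\}$, we have $I_{-X_B}\ge1$.
2. On $E_2=\{\max_ta_t-\min_ta_t>\beta N\}$, we have $\sum_{t<T-1}|a_{t+1}-a_t|>\beta N$. The starting phase is uniform, so all these differences have the same unconditional mean. Hence $EI_z=E|a_0-a_1|\ge\Pr(E_2)\beta N/T$.
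3. On the remaining event $E_3$, every pairwise minimum lies in $[\min_ta_t,\max_ta_t]$, even after one coordinate is replaced by $N$. Thus $C=M_B$ at $a$ and at every $a^{t\to N}$. The coordinates are distinct integers, so $I_C=I_{M_B}\ge(T+1)/3$.

Adding the three contributions gives
$$(1-\gamma)EI_F\ge\frac R{32H}\min\Big\{\frac\beta T,\frac T{3N}\Big\}\ge\frac R{32}\min\Big\{\frac{\Gamma^{-5/6}}{2c^{2/3}\ln\Gamma},\ \frac{\ln\Gamma}{36N}\Big\}.$$
The ratio $\Gamma^{1/6}/\ln\Gamma$ is bounded below by a positive constant. So the right side is at least $3R/\Gamma=3\delta$ when $c$ is small and $N=\lfloor c_7\Gamma\ln\Gamma\rfloor$. The MDP of Lemma 8.1 does not depend on the period, which completes the proof. $\square$
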